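# Noisy Synthetic Graphs Are Nearly Optimal Even for Releasing Optimal Values

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the release of the optimal *values* of many graph optimization problems under edge-weight differential privacy with the $\ell_1$ neighboring relation. On $n$ vertices, one value can be released with error $O(1/\varepsilon)$, and the weights of polynomially many fixed sets of $n$ edges with error $\tilde O(\sqrt n/\varepsilon)$. Adding Laplace noise to the edges and optimizing on the synthetic graph guarantees only $O(n\log n/\varepsilon)$.

We show that in general this synthetic graph is optimal up to a factor $n^{o(1)}$. There are at most $n^2$ public subgraphs of $K_n$ whose optimal tour lengths require error $n^{1-o(1)}/\varepsilon$ from every $(\varepsilon,\delta)$-private mechanism, whatever its running time. The bound holds for $\varepsilon\le1$ and $\delta\le\varepsilon\exp(-C(\ln\ln n)^2)$. It also holds for the minimum weights of suitable public families of spanning trees, paths, or perfect matchings. No lower bound argument that keeps the optimal solutions fixed can exceed $\tilde O(\sqrt n/\varepsilon)$.

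The proof uses a randomized encoding that amplifies Hamming distances as an error-correcting code does, but whose message bits stay hidden from every private mechanism.

**Keywords and phrases** differential privacy, graph algorithms, lower bounds, synthetic graphs

## 1 Introduction

In *edge-weight differential privacy* [16], a graph on $n$ vertices is public and its weights $w$ are private. Two weight vectors are neighbors if $\|w-w'\|_1\le1$. The simplest mechanism adds Laplace noise to every edge and publishes the resulting synthetic graph. With probability $1-1/n$, every set of at most $n$ edges keeps its weight up to $O(n\log n/\varepsilon)$. Any number of optimization problems can then be solved without further privacy loss.

For releasing the *edges* of a solution, this approach is well understood. Aamand, Pagh and Retschmeier [1] show that it is optimal for minimum spanning trees and perfect matchings when $\delta$ is polynomially small, and that a variant is optimal for shortest paths.

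For releasing optimal *values*, it looks wasteful. A single value has sensitivity one. On a fixed set of edges the noise cancels, leaving error $\tilde O(\sqrt n/\varepsilon)$. Even all $\binom n2$ shortest path distances can be released with error $\tilde O(\sqrt n/\varepsilon)$ [5, 12], and in fact $\tilde O(n^{1/3}/\varepsilon)$ [19], under approximate privacy. The synthetic graph loses more because the optimizer seeks out edges with favorable noise. One might hope that a trusted curator can always remove this bias.

**Question:** Can the optimal values of polynomially many graph problems always be released with polynomially smaller error than the noisy synthetic graph guarantees?

### 1.1 Our contributions

We show that they cannot. Throughout, let
$$\Xi(n)=\exp\big(C(\ln\ln n)^2\big)=n^{o(1)}$$
for a sufficiently large absolute constant $C$. A mechanism *fails at error $\alpha$* on an input distribution if, with probability at least $0.99$, more than one percent of its answers are off by at least $\alpha$.

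**A nearly tight lower bound for values.** For a public family $\mathcal F$ of edge sets, write $\mathrm{OPT}_{\mathcal F}(w)=\min_{S\in\mathcal F}w(S)$.

**Theorem 1 (Lower bound for optimal values).** *For every sufficiently large $n$ there are $Q\le n^2$ Hamiltonian subgraphs $G_1,\dots,G_Q$ of $K_n$, not necessarily spanning, with the following property. Let $\mathcal F_i$ be the set of Hamiltonian cycles of $G_i$. For all $0<\varepsilon\le1$ and $\delta\le\varepsilon/\Xi(n)$, there is a distribution of nonnegative weights on which every $(\varepsilon,\delta)$-DP mechanism for $(\mathrm{OPT}_{\mathcal F_i}(w))_{i\le Q}$ fails at error*
$$\frac{n}{\varepsilon\,\Xi(n)}.$$
*The same bound holds for some $Q\le n^2$ nonempty families of spanning trees of $K_n$. It also holds for families of $s$–$t$ paths and, for even $n$, of perfect matchings.*

So even on 99% of these $n^2$ numbers, no mechanism gains more than a factor $n^{o(1)}$ over one that is pure DP and ignores the queries. The families in Theorem 1 carry side constraints. The theorem makes no claim about unconstrained distances, spanning tree weights or matching weights.

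| Released object | Upper bound | Lower bound |
|---|---|---|
| One optimal value | $O(1)$ [9] | $\Omega(1)$ |
| Weights of $n^2$ fixed sets of $\le n$ edges | $\tilde O(\sqrt n)$ [9] | $\Omega(\sqrt n)$ [8] |
| All-pairs distances | $\tilde O(n^{1/3})$ [19] | $\tilde\Omega(n^{1/4})$ [3] |
| Edges of a minimum spanning tree or matching | $O(n\log n)$ [16] | $\Omega(n\log n)$ [1, 14] |
| **$n^2$ optimal values, solutions of $\le n$ edges** | $O(n\log n)$ [16] | $n^{1-o(1)}$ **(Theorem 1)** |

**Table 1.** Worst-case error under the $\ell_1$ relation, for small constant $\varepsilon$ and inverse polynomial $\delta$.

**Queries that read few bits.** Behind Theorem 1 is a statement about databases of bits, where neighbors differ in one bit. Sums of $k$ bits can be released by randomized response with error $\tilde O(\sqrt k/\varepsilon)$. Nonlinear queries on $k$ bits can need almost the trivial error $k$.

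**Theorem 2 (Lower bound for local queries).** *For every sufficiently large $k$ there are at most $k^2$ queries on $\{0,1\}^{k^2}$, each of sensitivity one and depending on at most $k$ bits, with the following property. On some input distribution, every $(\varepsilon,\delta)$-DP mechanism with $\varepsilon,\delta\le1/\Xi(k)$ fails at error $k/\Xi(k)$.*

**Amplifying distance without losing privacy.** Start with $d$ secret bits and the signs of their Hadamard coefficients. These signs cannot be released privately [8, 11], but about $\sqrt d$ bit flips suffice to change one. We want to encode the secret so that changing a sign takes about $d$ flips. An ordinary error-correcting code is useless for this, since an approximate DP mechanism can safely decode it.

We instead store parities of $B$ independent secrets in superposition, in $B$ shared noisy cells. Changing one parity moves the cells by about $\sqrt B$ in $\ell_1$, which amplifies distance. It moves them by only about $1$ in $\ell_2$. Privacy bounds the diagonal of the mechanism's Fisher information matrix, and hence its trace. The mechanism therefore cannot be sensitive to most of the $B$ orthogonal directions.

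This argument needs a flip that is halfway done to look like a typical input. We arrange that by adding random *decoys*, which are themselves unfinished flips. One round raises the relative distance from $\theta$ to about $\sqrt\theta$ at polylogarithmic cost, and $\log\log d$ rounds give the theorem.

**Organization.** Section 2 lists open problems. Appendix A fixes notation, and Appendix B contains the proofs. We end with a discussion of previous work.

## 2 Conclusion and Open Problems

For general problems, polynomially many optimal values are almost as costly to release as a whole synthetic graph. The improved bounds for all-pairs distances must therefore use the structure of shortest paths. They cannot follow from a general theorem about solutions with few edges.

Three questions remain. Can $\Xi(n)$ be replaced by a polylogarithmic factor? Does the lower bound hold for a problem solvable in polynomial time? In particular, can distances along paths of at most $h$ hops be released with error $\tilde O(\sqrt h/\varepsilon)$ under approximate privacy? With the terminal distance bounds of [19], this would give the optimal exponent $1/4$ for all-pairs distances.

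## A Preliminaries

We write $\mathrm{dist}$ for Hamming distance and $x\oplus i$ for the string $x$ with bit $i$ flipped. A *kernel* $P$ assigns to each input $x$ a distribution $P_x$ on a finite set.

**Differential privacy.** A mechanism is $(\varepsilon,\delta)$-DP if $P_x(A)\le e^\varepsilon P_{x'}(A)+\delta$ for all events $A$ and all neighbors $x,x'$ [9]. Along a chain of $g$ neighbors, the inequality holds with parameters $(g\varepsilon,\,ge^{g\varepsilon}\delta)$. This is *group privacy*.

**Definition 3.** *A kernel on bit strings is* $M$-private *if $P_x(A)\le e\,P_{x'}(A)+1/M$ for all events $A$ whenever $\mathrm{dist}(x,x')\le M$.*

**Divergence.** For distributions $P,P'$ let
$$\Delta(P,P')=\sum_o\frac{(P(o)-P'(o))^2}{P(o)+P'(o)},\qquad \mathrm{Inf}_P(x,i)=\Delta(P_x,P_{x\oplus i}),$$
where $0/0=0$. We use three standard facts.

- **(D1)** $\Delta$ is jointly convex, and $\Delta(P,P')\le\sum_o(P'(o)-P(o))^2/P(o)$.
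- **(D2)** If a uniform bit selects $P$ or $P'$, then the mutual information between the bit and a sample is at most $\Delta(P,P')/2$ nats.
- **(D3)** If $(p_s)_{0\le s\le T}$ is a piecewise smooth curve of distributions with fixed support, then $\Delta(p_0,p_T)\le\frac T2\int_0^T\sum_o\dot p_s(o)^2/p_s(o)\,ds$.

Fact (D2) follows by bounding relative entropy by $\chi^2$-divergence. Fact (D3) follows from $\Delta(P,P')\le2\|\sqrt P-\sqrt{P'}\|_2^2$ and Cauchy–Schwarz.

**Poisson processes.** Mecke's formula [15, Theorem 4.1] says the following. If $\Pi$ is a Poisson process with intensity $\lambda\mu$, where $\mu$ is a probability measure, then for measurable $\phi\ge0$,
$$\mathbb E_{\Pi,\,z\sim\mu}\,\phi(\Pi+z,z)=\frac1\lambda\,\mathbb E\sum_{z\in\Pi}\phi(\Pi,z).$$

## B Results

We build one round of amplification in B.1 and iterate it in B.2. In B.3 we translate the result to graphs.

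**Smoothing Lemma.** Privacy enters the proof only through the following lemma. It shows that after a little input noise, a typical bit has very small influence.

**Lemma 4.** *Let $P$ be $M$-private and $0<p\le1/2$. Let $\tilde P$ flip each input bit independently with probability $p$ and then apply $P$. For every input $x$ and every set $G$ of $M$ positions,*
$$\sum_{i\in G}\mathrm{Inf}_{\tilde P}(x,i)\le10/p^2.$$

**Proof.** Run $\tilde P$ on $x$ and call the output $o$. For $i\in G$, put $\xi_i=(1-2p)/p$ if bit $i$ was flipped, and $\xi_i=-(1-2p)/(1-p)$ otherwise. The $\xi_i$ are independent, centered and bounded by $1/p$.

The likelihood ratio of the noisy input under $x\oplus i$ and under $x$ is $1+\xi_i$. Hence $\tilde P_{x\oplus i}(o)/\tilde P_x(o)=1+\mu_i(o)$, where $\mu(o)=\mathbb E[\xi\mid o]$. By (D1), the sum in the lemma is at most
$$A:=\mathbb E\|\mu(o)\|_2^2=\mathbb E\langle\xi,\mu(o)\rangle.$$

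Resample the noise on $G$ and let $o'$ be the new output. It has the same distribution as $o$ and is independent of $\xi$. The two inputs to $P$ differ in at most $M$ bits, and $|\langle\xi,\mu(\cdot)\rangle|\le M/p^2$. Applying $M$-privacy with both inputs fixed gives
$$A\le e\,\mathbb E|\langle\xi,\mu(o')\rangle|+1/p^2\le e\sqrt A/p+1/p^2 .$$
Solving this inequality gives $A\le10/p^2$. ∎

### B.1 One Round of Amplification

Fix powers of two $t\le d$ and $\ell$ with $2^\ell\ge4d$. We first need sparse parity checks, as in expander codes [18].

**Lemma 5 (Parity checks).** *For every power of two $\tau\le d$ there is a $0/1$ matrix with $d$ columns and $2^{10}\ell\tau$ rows such that:*

1. *each column has $\ell$ ones, and each row has at most $d/\tau$ ones;*
2. *for every set $D$ of at most $2\tau$ columns, at least $\ell|D|/2$ rows have exactly one $1$ in $D$.*

**Proof.** Take $\ell$ groups of $512\tau$ rows. In each column, place a $1$ in a uniformly random row of each group.

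Fix $D$ with $|D|=s\le2\tau$ and expose its $\ell s$ ones in turn. Each lands in a row already used by $D$ with conditional probability at most $1/256$. So $\ell s/4$ or more such collisions occur with probability at most $2^{\ell s}256^{-\ell s/4}=2^{-\ell s}$. Since $\sum_{s\ge1}d^s2^{-\ell s}<1$, some matrix avoids this event for every $D$. The number of ones that are not alone in their row is at most twice the number of collisions, which gives property 2.

Now split each row into rows with at most $d/\tau$ ones. This preserves property 2 and adds at most $\ell\tau$ rows. Finally, pad with zero rows. ∎

Let $B=d/t$ and $J=\log_2B$. Consider the complete binary tree with leaves $b\in[B]$. For a depth $0\le j\le J$, put
$$t_j=2^jt,\qquad B_j=B/2^j=d/t_j,\qquad \lambda_j=t_j/64,$$
and let $\Phi_j$ be the matrix of Lemma 5 for $\tau=t_j$.

A node $u$ at depth $j$ has $B_j$ leaves below it, and we write $b\preceq u$ for these. Assign to them the rows $h_{u,b}$ of an orthonormal Hadamard matrix of order $B_j$. All entries of $h_{u,b}$ are $\pm B_j^{-1/2}$. The encoding also uses public signs $\sigma\in\{\pm1\}^B$.

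**Definition 6 (Encoding).** The input consists of strings $x_b\in\{0,1\}^d$, one for each leaf $b$. All random choices below are independent.

1. **Decoys.** For each $b$ and $j$, draw a uniform Poisson process $\Pi_{b,j}$ on $[d]\times[0,1]$ with $\lambda_j$ points in expectation. With $\mathbf 1_r$ the $r$th unit vector, put
$$x_b^{(j)}=x_b+\sum_{i<j}\ \sum_{(r,s)\in\Pi_{b,i}}\mathbf 1_r+\sum_{(r,s)\in\Pi_{b,j}}s\,\mathbf 1_r\ \in\mathbb R^d .$$
2. **Superposition.** For each node $u$ at depth $j$ and each row $a$ of $\Phi_j$, put
$$y_{u,a}=4\ell\sum_{b\preceq u}\sigma_b\cos\!\big(\pi(\Phi_jx_b^{(j)})_a\big)\,h_{u,b}\ \in\mathbb R^{B_j}.$$
We call the coordinates of these vectors *cells*. Every node has $2^{10}\ell d$ cells.
3. **Rounding.** For each cell $c$, put $Z_c=\lfloor y_c+L_c+U_c\rfloor$, where $L_c\sim\mathrm{Lap}(1)$ and $U_c$ is uniform on $[0,1]$.
4. **Bits.** With $V=8\ell^2$, write each cell as the $2V$ bits $\mathbb 1[Z_c>v]$ for $-V\le v<V$.

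The output $Y$ consists of one string $Y_u$ per node, of length
$$d'=\Lambda d,\qquad\text{where }\Lambda=2^{14}\ell^3.$$

A decoy $(r,s)\in\Pi_{b,j}$ is a flip of bit $r$ that is complete below depth $j$, in progress at depth $j$, and has not begun above it.

Given any string $Y_u\in\{0,1\}^{d'}$, read each cell as its number of ones minus $V$. Let $\mathrm{val}_a(Y_u)\in\mathbb Z^{B_j}$ be the vector read for row $a$.

**Definition 7 (Support).** *Let $b\preceq u$, where $u$ has depth $j$. The string $Y_u$* supports *$x_b$ if all but at most $\ell t_j/8$ rows $a$ of $\Phi_j$ satisfy*
$$(-1)^{(\Phi_jx_b)_a}\,\sigma_b\,\langle h_{u,b},\mathrm{val}_a(Y_u)\rangle\ge2\ell .$$

**Lemma 8 (Completeness).** *Fix the input and choose $\sigma$ uniformly. With probability $1-O\big(Bd'(e^{-\ell}+e^{-t/32})\big)$, the string $Y_u$ supports $x_b$ for all $b\preceq u$.*

**Proof.** The number of decoys of $b$ at depths at most $j$ is Poisson with mean below $t_j/32$. It exceeds $t_j/8$ with probability at most $e^{-t/32}$. Hoeffding's inequality over $\sigma$ gives $|y_c|\le4\ell^2$, except with probability $2e^{-\ell^2/2}$.

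We have $Z_c-y_c=L_c+\zeta_c$, where $|\zeta_c|\le1$ and $\mathbb E[\zeta_c\mid L_c]=0$. Hence, for $|\theta|\le1/2$,
$$\mathbb Ee^{\theta(Z_c-y_c)}\le\frac{e^{\theta^2/2}}{1-\theta^2}\le e^{2\theta^2}.$$
It follows that every fixed unit vector $h$ satisfies $|\langle h,Z-y\rangle|\le2\ell$, except with probability $4e^{-\ell}$. Apply this to the coordinate vectors and to each $h_{u,b}$ in each row, and take a union bound over all these events.

Then $|Z_c|\le V$, so every cell is read correctly. The decoys of $b$ meet at most $\ell t_j/8$ rows of $\Phi_j$. In every other row, $\sigma_b\langle h_{u,b},y_{u,a}\rangle=4\ell(-1)^{(\Phi_jx_b)_a}$, and rounding changes this by at most $2\ell$. ∎

**Lemma 9 (Distance).** *Fix a leaf $b$. Suppose that $Y_u$ supports $x_b$ and $Y'_u$ supports $x'_b$ for every $u\succeq b$. If $\mathrm{dist}(x_b,x'_b)\ge t$, then $\mathrm{dist}(Y_u,Y'_u)\ge\ell^2\sqrt{dt}$ for some $u\succeq b$.*

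**Proof.** Choose $j\le J$ with $t_j\le\mathrm{dist}(x_b,x'_b)<2t_j$, and let $u$ be the ancestor of $b$ at depth $j$. By Lemma 5, the parities of $x_b$ and $x'_b$ differ in at least $\ell t_j/2$ rows of $\Phi_j$. At least $\ell t_j/4$ of these rows satisfy the inequality of Definition 7 for both strings.

In such a row, $|\langle h_{u,b},\mathrm{val}_a(Y_u)-\mathrm{val}_a(Y'_u)\rangle|\ge4\ell$. The two vectors therefore differ by at least $4\ell\sqrt{B_j}$ in $\ell_1$. Flipping a bit changes one cell by one, so
$$\mathrm{dist}(Y_u,Y'_u)\ge\ell^2t_j\sqrt{B_j}=\ell^2\sqrt{dt_j}\ge\ell^2\sqrt{dt}.\qquad∎$$

The next lemma is the main step. Although the encoding amplifies distances, a kernel that is insensitive to the output bits is also insensitive to the input bits.

**Lemma 10 (Privacy transfer).** *Fix the signs and the input $x$. Let $P$ be any kernel on outputs $Y$, and let $\bar P$ be the kernel that encodes and then applies $P$. Choose $b\in[B]$, $r\in[d]$ and $i\in[d']$ uniformly, and let $u$ be the ancestor of $b$ at a uniformly random depth. Then*
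$$\mathbb E\,\mathrm{Inf}_{\bar P}\big(x,(b,r)\big)\le\Gamma\Big(\mathbb E\,\mathrm{Inf}_P\big(Y,(u,i)\big)+2^{-\ell}\Big),\qquad \Gamma=O(\ell^9),$$
*where $Y$ is the random encoding of $x$.*

**Proof.** For a real vector $y$ of cells, let $p_y$ be the output distribution after steps 3 and 4 and the kernel $P$. Its support does not depend on $y$. Let
$$I(y)=\sum_o\frac{\nabla p_y(o)\nabla p_y(o)^{\top}}{p_y(o)}$$
be its Fisher information matrix. Write $\mathrm{tr}_uI$ for the sum of the diagonal entries over the cells of node $u$.

*Step 1: two bounds on $I$.* The density $g$ of $L_c+U_c$ has a $1$-Lipschitz logarithm. So $\pi_v:=\Pr[Z_c=v]$ satisfies $|\partial\ln\pi_v/\partial y_c|\le1$. The coordinates of the score of $Z$ are thus independent, centered and bounded by one. The score of the output is their conditional expectation, which gives
$$I(y)\preceq\mathrm{Id}.\tag{1}$$

Now fix a cell $c$ and condition on all other coordinates of $Z$. Let $q_v$ be the output distribution when $Z_c=v$, and let $p=\sum_v\pi_vq_v$. Put
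$$\gamma_v=\frac{\partial\Pr[Z_c>v]}{\partial y_c}=g(v+1-y_c).$$
Then $\partial p/\partial y_c=\sum_v\gamma_v(q_{v+1}-q_v)$ and $\gamma_v\le e\min(\pi_v,\pi_{v+1})$. By Cauchy–Schwarz, at every outcome,
$$\Big(\frac{\partial p}{\partial y_c}\Big)^2\le\sum_v\gamma_v(q_v+q_{v+1})\sum_v\gamma_v\frac{(q_{v+1}-q_v)^2}{q_v+q_{v+1}}\le2e^2\,p\sum_v\pi_v\frac{(q_{v+1}-q_v)^2}{q_v+q_{v+1}}.$$
Divide by $p$ and sum over outcomes. Fisher information is convex, so we may then remove the conditioning. Increasing $Z_c$ by one flips at most one of the bits of $c$, and $2e^2<15$. Summing over the cells of $u$ gives
$$\mathrm{tr}_uI(y)\le15\sum_{i\in[d']}\mathbb E\big[\mathrm{Inf}_P(Y,(u,i))\mid y\big].\tag{2}$$

*Step 2: a flip is a moving decoy.* Fix $(b,r)$ and the decoys. Add one extra decoy $(r,s)$ to $\Pi_{b,J}$ and raise $s$ from $0$ to $1$. Then move it to $\Pi_{b,J-1}$ and raise $s$ from $0$ to $1$ again. Continue up to depth $0$.

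A decoy with $s=1$ at depth $j$ has the same effect as a decoy with $s=0$ at depth $j-1$. So this traces a continuous path of vectors $y$, of duration $J+1\le\ell$. At the start, the extra decoy has no effect. At the end, it adds $\mathbf 1_r$ to every $x_b^{(j)}$. This is the same as flipping bit $r$ of $x_b$, because $\cos(\pi\,\cdot)$ has period two.

Let $u$ be the ancestor of $b$ at depth $j$. While the decoy is at depth $j$, only the $\ell$ vectors $y_{u,a}$ with $(\Phi_j)_{a,r}=1$ move. Each moves along $h_{u,b}$ at speed at most $4\pi\ell$. Let $h_{u,b,a}$ be the unit vector that equals $h_{u,b}$ on the cells of $(u,a)$ and is zero elsewhere. Put $F_{b,j,a}=h_{u,b,a}^\top I(y)\,h_{u,b,a}$. Since $I\succeq0$,
$$\dot y^\top I(y)\,\dot y\le16\pi^2\ell^3\sum_{a:\,(\Phi_j)_{a,r}=1}F_{b,j,a}.$$
By (D1) and (D3),
$$\mathrm{Inf}_{\bar P}(x,(b,r))\le8\pi^2\ell^4\sum_{j=0}^J\mathbb E\int_0^1\sum_{a:\,(\Phi_j)_{a,r}=1}F_{b,j,a}\,ds,\tag{3}$$
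where the $j$th term is evaluated with the extra decoy $(r,s)$ in $\Pi_{b,j}$.

*Step 3: the extra decoy looks like the others.* Average the $j$th term of (3) over $r$. By Mecke's formula, the result is
$$\frac1{\lambda_j}\sum_a\mathbb E[\kappa_{b,j,a}F_{b,j,a}].$$
Here the expectation is over the ordinary encoding of $x$, and $\kappa_{b,j,a}$ counts the points $(r,s)\in\Pi_{b,j}$ with $(\Phi_j)_{a,r}=1$.

This count is Poisson with mean at most $\lambda_jB_j/d=1/64$. So $\mathbb E[\kappa\,\mathbb 1_{\kappa>\ell}]\le2^{-\ell}$. Since $F\le1$ by (1), we obtain
$$\mathbb E[\kappa_{b,j,a}F_{b,j,a}]\le\ell\,\mathbb EF_{b,j,a}+2^{-\ell}.$$

*Step 4: take the trace.* As $b\preceq u$ and $a$ vary, the vectors $h_{u,b,a}$ form an orthonormal basis for the cells of $u$. Hence $\sum_{b\preceq u}\sum_aF_{b,j,a}=\mathrm{tr}_uI$, and the sum has at most $d'$ terms. Also $\lambda_jB_j=d/64$.

The $j$th term of (3), averaged over both $r$ and $b$, is therefore at most
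$$\frac{64}{d}\Big(\ell\,\mathbb E\,\mathrm{tr}_uI+d'2^{-\ell}\Big)\le64\Lambda\Big(15\ell\,\mathbb E\,\mathrm{Inf}_P(Y,(u,i))+2^{-\ell}\Big).$$
Here $u$ is uniform at depth $j$, and we used (2). Summing over the at most $\ell$ depths gives the lemma, with $\Gamma=O(\ell^4\cdot\ell\cdot\Lambda\ell)=O(\ell^9)$. ∎

### B.2 Iterating the Encoding

Let $d_0$ be a large power of four. Call a quantity *small* if it is at most $\exp(O((\ln\ln d_0)^2))$.

**Proposition 11.** *There are small numbers $M,K,N/d_0,d_S/d_0$ and a distribution on bit strings $\tilde X$ with the following properties.*

1. *The string is divided into blocks of length $d_S$. The blocks have $K$ types, with at most $N$ blocks of each type.*
2. *There are $Q=Nd_0$ queries. Each has the form $f(\tilde X)=\min_{z\in\mathcal C}\mathrm{dist}(\tilde X|_W,z)$. Here the* view *$W$ consists of one block of each type, and $\mathcal C\subseteq\{0,1\}^W$ is nonempty.*
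3. *Each $\mathcal C$ is accepted by a nondeterministic circuit whose size is $d_0$ times a small factor.*
4. *Every $M$-private mechanism fails at error $d_0/4$ on these queries.*

**Proof.** *Parameters.* Let $\ell$ be the power of two in $[4\log_2d_0,\,8\log_2d_0)$. Put $t_0=\sqrt{d_0}/64$ and $S=\lceil\log_2\log_2d_0\rceil$. In this proof, subscripts refer to rounds.

Round $s\in[S]$ uses Definition 6 with parameters $(d_{s-1},t_{s-1})$, so its tree has $B_s=d_{s-1}/t_{s-1}$ leaves. Put $d_s=\Lambda d_{s-1}$, and let $t_s$ be the smallest power of two that is at least $\sqrt{d_{s-1}t_{s-1}}$.

Then $B_{s+1}\le\Lambda\sqrt{B_s}$, and by induction $B_s\le\Lambda^2B_1^{1/2^{s-1}}$. Since $B_1=64\sqrt{d_0}$, we get
$$N:=\prod_{s\le S}B_s\le2^{12}\Lambda^{2S}d_0,\qquad B_{S+1}=d_S/t_S\le2\Lambda^2,\qquad t_S\ge d_0.$$
The numbers $\Lambda^S$ and $\Gamma^S$ are small. In particular, $2^\ell\ge4d_s$ for all $s$.

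*The input distribution.* Let $X^0$ consist of $N$ independent uniform strings of length $d_0$, indexed by $\mathbf b=(b_1,\dots,b_S)\in\prod_s[B_s]$.

Round $s$ fixes all indices except $b_s$ and encodes the resulting $B_s$ strings. It does this independently for every choice of the other indices. This replaces the leaf $b_s$ by a tree node $u_s$. The result $X^s$ thus consists of strings of length $d_s$, indexed by $(u_1,\dots,u_s,b_{s+1},\dots,b_S)$.

The blocks are the strings of $X^S$. The type of a block is the list of depths of $u_1,\dots,u_S$. There are $K\le\ell^S$ types, each with at most $N$ blocks. Finally, obtain $\tilde X$ from $X^S$ by flipping each bit independently with probability
$$p=t_S/(8Kd_S).$$
The number $1/p$ is small.

*The queries.* Fix $\mathbf b$. A *chain* for $\mathbf b$ assigns a string of length $d_s$ to every index $(u_1,\dots,u_s,b_{s+1},\dots,b_S)$ with $0\le s\le S$ and $u_i\succeq b_i$ for all $i\le s$. The chain is *valid* if each string with $s\ge1$ supports the string obtained by replacing $u_s$ with $b_s$ in its index.

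We call the string with $s=0$ the *start* of the chain. The $K$ strings with $s=S$ form its *end*, and their positions form the view $W_{\mathbf b}$. Applying Lemma 9 in each round gives:

> (∗) If the starts of two valid chains for $\mathbf b$ are at distance at least $t_0$, then their ends are at distance at least $t_S$.

Let $H$ be a $\pm1$ Hadamard matrix of order $d_0$. For $x\in\{0,1\}^{d_0}$ put
$$\beta_i(x)=d_0^{-1/2}\sum_rH_{ir}(-1)^{x_r}.$$
Let $\mathcal C_{\mathbf b,i}$ be the set of ends of valid chains for $\mathbf b$ whose start $x$ has $\beta_i(x)\ge0$. Let $f_{\mathbf b,i}$ be the distance from $\tilde X|_{W_{\mathbf b}}$ to this set.

A circuit can guess the chain and check it. There are at most $SK$ support conditions, and each takes $O(d_S\log d_S)$ gates. This proves property 3.

Let $\mathcal G$ be the event that $X^0,\dots,X^S$ restrict to a valid chain for every $\mathbf b$, and that the final noise flips at most $t_S/4$ bits in every view. The expected number of flips in a view is $t_S/8$. Choose the signs of each round independently and uniformly. Lemma 8, a Chernoff bound and a union bound then give $\Pr[\mathcal G]=1-o(1)$. Fix signs for which this holds.

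Each $\mathcal C_{\mathbf b,i}$ is nonempty, since $\beta_i(X^0_{\mathbf b})\ge0$ with probability at least $1/2$. Write $\beta_{\mathbf b,i}=\beta_i(X^0_{\mathbf b})$. One bit flip changes $\beta_i$ by $2/\sqrt{d_0}$, and $2t_0/\sqrt{d_0}=1/32$. So on $\mathcal G$, statement (∗) gives
$$\beta_{\mathbf b,i}\ge0\ \Rightarrow\ f_{\mathbf b,i}\le t_S/4,\qquad \beta_{\mathbf b,i}\le-1/32\ \Rightarrow\ f_{\mathbf b,i}\ge3t_S/4.\tag{4}$$

*Private answers carry little information.* Let $M$ be the smallest power of two that is at least $\ell\,\Gamma^S/p^2$. It is small, and it divides $d_S$. Consider an $M$-private mechanism. Post-process its answers to $o\in\{\pm1\}^Q$, where $o_{\mathbf b,i}=+1$ exactly if the answer to $f_{\mathbf b,i}$ is below $t_S/2$.

Let $P^s$ be the kernel that runs the rest of the process from $X^s$ to $o$. Choose a random string of $X^s$ by taking a uniform $\mathbf b$ and replacing $b_1,\dots,b_s$ with ancestors at independent uniform depths. Choose a uniform bit of that string. Let $\mathcal E_s$ be the expected influence of this bit under $P^s$ at the random input $X^s$.

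Dividing each block into groups of $M$ bits, Lemma 4 gives $\mathcal E_S\le10/(p^2M)$. Moreover,
$$\mathcal E_{s-1}\le\Gamma(\mathcal E_s+2^{-\ell}).$$
To see this, condition on $X^{s-1}$ and on which encoding of round $s$ receives the chosen bit. Condition also on the outputs of all other encodings in that round, whose distribution is unaffected by the flip. Apply Lemma 10, and remove the last conditioning by (D1).

Iterating gives $\mathcal E_0\le10/\ell+S\,\Gamma^S2^{-\ell}=o(1)$. The $Q$ bits of $X^0$ are independent and uniform. By the chain rule and (D2), the mutual information satisfies
$$\mathsf I(X^0;o)\le\sum_r\mathsf I(X^0_r;o\mid X^0_{-r})\le Q\,\mathcal E_0/2=o(Q).$$

Let $\mathcal A$ be the event $\langle o,\beta\rangle\ge Q/4$. The vector $\beta$ is an orthogonal transform of $Q$ independent signs, and $\|o\|_2^2=Q$. If $o$ were independent of $X^0$, Hoeffding's inequality would bound the probability of $\mathcal A$ by $e^{-Q/32}$. The data processing inequality for relative entropy therefore gives
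$$\Pr[\mathcal A]\le\frac{\mathsf I(X^0;o)+\ln2}{Q/32}=o(1).\tag{5}$$

*Accurate answers imply $\mathcal A$.* Each coordinate of $\beta$ has second moment $1$ and fourth moment at most $3$. By Hölder's inequality, its absolute value has mean at least $1/\sqrt3$. The $N$ strings contribute independent terms in $[0,d_0]$ to $\|\beta\|_1$. So $\|\beta\|_1\ge0.55\,Q$ with probability $1-o(1)$.

Suppose that this holds, that $\mathcal G$ holds, and that at most $Q/100$ answers have error at least $t_S/4$. By (4), every other answer satisfies $o_{\mathbf b,i}\beta_{\mathbf b,i}\ge|\beta_{\mathbf b,i}|-1/16$. Since $\|\beta\|_2^2=Q$, the inaccurate coordinates contribute at most $Q/10$ to $\|\beta\|_1$. Thus
$$\langle o,\beta\rangle\ge0.55\,Q-2\cdot Q/10-Q/16>Q/4.$$
By (5), this has probability $o(1)$. Since $t_S\ge d_0$, property 4 follows. ∎

**Proof of Theorem 2.** Let $d_0$ be the largest power of four that is at most $k/\Xi(k)^{1/2}$. For large $C$, Proposition 11 uses at most $k^2$ bits and $k^2$ queries, and each query reads at most $k$ bits. Pad the database with zeros. The distance to a fixed set has sensitivity one.

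We also have $M\le\Xi(k)^{1/4}$. By group privacy, every mechanism with $\varepsilon,\delta\le1/\Xi(k)$ is $M$-private. It fails at error $d_0/4\ge k/\Xi(k)$. ∎

### B.3 From Bits to Graphs

To obtain tours, we use the textbook reduction from satisfiability [17]. We spell it out because we need to track its size and the edges that represent the inputs. A *fork* is a pair of edges $e_0,e_1$ with a common endpoint, called its *center*. The other two endpoints are its *tips*.

**Lemma 12.** *Let $\mathcal C\subseteq\{0,1\}^k$ be accepted by a nondeterministic circuit of size $s\ge k$. There is a graph with $O(s)$ vertices and $k$ vertex-disjoint forks $(e_{i,0},e_{i,1})$ such that:*

1. *the fork edges are the only edges between centers and tips;*
2. *the sets of fork edges used by Hamiltonian cycles are exactly the sets $\{e_{i,z_i}:i\in[k]\}$ with $z\in\mathcal C$.*

**Proof.** Convert the circuit to a CNF formula of size $O(s)$ with auxiliary variables. We first build a directed graph. It has one vertex per clause and one hub $p_i$ per variable, with the hubs indexed cyclically.

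Variable $i$ also has a bidirected path from $l_i$ to $r_i$. Its interior has one pair of adjacent vertices for each occurrence of the variable, and a separator vertex before, between and after these pairs. Add arcs from $p_i$ to $l_i$ and $r_i$, and from $l_i$ and $r_i$ to $p_{i+1}$. Give each pair a detour through its clause vertex. The detour runs left to right for a positive occurrence, and right to left for a negative one.

A Hamiltonian cycle connects every separator to both of its neighbors. So each vertex of a pair has exactly one further arc in the cycle. Either the two vertices are joined directly, or both use their detour. Thus every variable path is traversed from end to end in one direction, and a clause can be visited only through a literal that this direction makes true. Hamiltonian cycles therefore give exactly the satisfying assignments, with the arc leaving $p_i$ determining the value of variable $i$.

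Replace each vertex $v$ by a path $v^{\rm in},v^{\rm mid},v^{\rm out}$, and each arc $(u,v)$ by the edge $u^{\rm out}v^{\rm in}$. This preserves Hamiltonian cycles. For an input variable $i$, the fork is $e_{i,1}=p_i^{\rm out}l_i^{\rm in}$ and $e_{i,0}=p_i^{\rm out}r_i^{\rm in}$. ∎

**Proof of Theorem 1.** Apply Proposition 11 with $d_0$ the largest power of four that is at most $n/\Xi(n)^{1/2}$. Let $T=\max(N,d_S)$. For large $C$, we have $Q\le n^2$, $3KT\le n/10$ and $M\le\Xi(n)^{1/4}$. The graphs obtained from Lemma 12 have at most $n/2$ vertices.

*Placing the bits.* For every type $\tau$ and every $i\in\mathbb Z_T$, reserve a center $p_{\tau,i}$ and two tips $q_{\tau,i,0},q_{\tau,i,1}$ in $K_n$. Call all other vertices *neutral*. Number the blocks of each type by distinct elements $c\in\mathbb Z_T$. Bit $i$ of block $c$ of type $\tau$ receives the fork with edges
$$\{p_{\tau,i},\,q_{\tau,i+c,v}\},\qquad v\in\{0,1\}.$$
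Different bits receive different edges. A view contains only one block of each type, so its forks are vertex-disjoint.

*The weights.* Let $g=\lfloor1/\varepsilon\rfloor$ and $\omega=g/(2M)$. In each fork, give edge $v$ weight $0$ if the corresponding bit of $\tilde X$ equals $v$, and weight $\omega$ otherwise. All other edges have weight $0$.

Changing $M$ bits changes the weights by at most $2M\omega=g$ in $\ell_1$. We have $g\varepsilon\le1$ and $eg\delta\le e/\Xi(n)\le1/M$. By group privacy, every $(\varepsilon,\delta)$-DP mechanism is $M$-private as a function of $\tilde X$.

*Tours.* For each query $f$, embed the graph of Lemma 12 in $K_n$. Map its forks to the forks of the view, and its remaining vertices to neutral vertices. All its edges outside the forks then have weight zero. Hence its optimal tour has weight exactly $\omega f(\tilde X)$. By Proposition 11, the mechanism fails at error
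$$\frac{\omega d_0}{4}\ge\frac{d_0}{16M\varepsilon}\ge\frac{n}{\varepsilon\,\Xi(n)}.$$

*Trees, paths and matchings.* Each $z\in\mathcal C$ selects a matching of fork edges. At least $9n/10$ vertices are neutral, and every edge with a neutral endpoint has weight zero. Using only such edges, we can extend this matching to a Hamiltonian path between two fixed neutral vertices $s$ and $t$. This path is also a spanning tree. For even $n$, we can extend it to a perfect matching in the same way.

Let $\mathcal F$ contain one such extension for each $z\in\mathcal C$. Then $\mathrm{OPT}_{\mathcal F}=\omega f(\tilde X)$ again, and the same bound follows. ∎

## Previous Work

**Releasing solutions.** Sealfon [16] introduced the model and analyzed the noisy synthetic graph. Tight lower bounds for spanning trees were proved under pure privacy by Hladík and Tětek [13]. Tight bounds for spanning trees and matchings under approximate privacy appear in [1, 14]. These arguments read a secret from the released edges, so they do not apply when only values are released.

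**Releasing values.** The upper bounds for all-pairs distances [5, 12, 19] use the fact that shortest paths split at intermediate vertices. The lower bounds [3, 5, 19] force a fixed system of paths to be optimal and then attack the resulting linear queries. Polynomially many fixed sets of $n$ edges can be answered with error $\tilde O(\sqrt n/\varepsilon)$, so that method cannot give Theorem 1. In our construction, the optimal solution depends on the secret.

**Lower bound techniques.** The Hadamard queries at the base of our construction come from reconstruction attacks [8, 11]. De [6] used packing arguments to separate general low-sensitivity queries from counting queries under pure privacy. Packing alone does not suffice at the values of $\delta$ considered here. Lemma 4 is a correlation argument in the style of fingerprinting [4, 10], and bounds on the trace of Fisher information under privacy constraints appear in [2]. Lemma 5 is the standard expander argument behind [18], and the repetition of a lossy amplification step is inspired by Dinur's gap amplification [7]. The new ingredients are the encoding of Definition 6 and the privacy transfer of Lemma 10.
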